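\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mA}{\mathcal A}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mK}{\mathcal K}
\newcommand{\mL}{\mathcal L}
\newcommand{\mT}{\mathcal T}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\half}{\frac{1}{2}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diver}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Feynman--Kac formula for quadratic Mean Field Games
with Langevin dynamics and operator monotone coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
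\begin{document}
\maketitle

\begin{abstract}
In a Mean Field Game with quadratic cost, the Hopf--Cole transform linearizes the Hamilton--Jacobi--Bellman equation but not the coupling. We show that the whole forward--backward system reduces to a linear problem when the local congestion cost is an operator monotone function of the density, such as $m^\alpha$ with $0<\alpha\le1$ or $\ln(1+m)$. The agents follow a Langevin equation with Lipschitz force, the initial and terminal data are bounded, and the cost is continuous, nonnegative and of uniformly bounded oscillation in the state variable. In every dimension and for every horizon, the exponential of the value function at a point is the value of an explicit weighted least squares problem. This problem is posed along one uncontrolled particle which reverses its direction of time at random. Within a general class of increasing costs, operator monotonicity is also necessary for a formula of this type, and it is equivalent to a Lee--Yang property in the terminal payoff. For these costs we deduce bounds on all derivatives with respect to that payoff, and a convergent resummation of the perturbation series, with constants independent of the dimension, the horizon and the strength of the coupling.
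\end{abstract}

\noindent
{\footnotesize \textbf{AMS-Subject Classification:} 35Q89, 91A16, 60H30, 47A63}.

\section{Introduction}
Mean Field Games (MFG) \cite{hcm,ll} describe the equilibria of a continuum of small agents through a backward Hamilton--Jacobi--Bellman equation coupled with a forward Fokker--Planck equation. In the model of Camilli \cite{cam}, an agent with state $Z=(X,V)\in\R^d\times\R^d$ steers the Langevin equation
\[
dX=V\,ds,\qquad dV=(-b(X)+\alpha)\,ds+\s\,dB
\]
so as to maximize the expectation of $\int_t^T[f(Z,m(s,Z))-\half|\alpha|^2]\,ds+u_T(Z_T)$. Here $m$ is the density of the population. Other games with control of the acceleration are studied in \cite{ammt,mim}. Write $z=(x,v)$ and
\[
\mL^\pm=\frac{\s^2}{2}\Delta_v\pm\big(v\cdot D_x-b(x)\cdot D_v\big).
\]
The value function $u$ and the density $m$ solve
\begin{equation}\label{eq:MFG}
\left\{
\begin{array}{ll}
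\pd_t u+\mL^+u+\half|D_vu|^2=-f(z,m),\quad& u(T)=u_T,\\[4pt]
\pd_t m-\mL^-m+\diver_v(mD_vu)=0,& m(0)=m_0.
\end{array}
\right.
\end{equation}
Set $g=-f/\s^2$ and $\phi_T=e^{u_T/\s^2}$. In the unknowns $\phi=e^{u/\s^2}$ and $\psi=m/\phi$ of \cite{gll}, the system reads
\begin{equation}\label{eq:HC}
\left\{
\begin{array}{ll}
\phantom{-}\pd_t\phi+\mL^+\phi=g(z,\phi\psi)\,\phi,\quad&\phi(T)=\phi_T,\\[4pt]
-\pd_t\psi+\mL^-\psi=g(z,\phi\psi)\,\psi,&\psi(0)=m_0/\phi(0).
\end{array}
\right.
\end{equation}
Let $\Phi(\psi)$ be the solution of the first equation for given $\psi$, and $\Psi(\phi)$ that of the second for given $\phi$. Following Gu\'eant \cite{G}, a solution is obtained in \cite{cam} as the monotone limit of
\begin{equation}\label{eq:scheme}
\psi^{(0)}=0,\qquad \phi^{(k+\half)}=\Phi(\psi^{(k)}),\qquad \psi^{(k+1)}=\Psi(\phi^{(k+\half)}).
\end{equation}

The purpose of the Hopf--Cole transform is to make linear tools available. When $f$ does not depend on $m$ it succeeds, and $\phi$ is given by the Feynman--Kac formula. When the agents interact, \eqref{eq:HC} is still a nonlinear system with conditions at both ends of the time interval. We ask whether the coupling can be linearized as well. We give a formula which reduces \eqref{eq:MFG} to a least squares problem, and we determine the couplings for which such a formula can exist.

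We make the following assumptions.
\begin{itemize}
\item[(H1)] $\s>0$, the force $b$ is Lipschitz, $u_T$ is a bounded Borel function, and $m_0$ is a bounded Borel probability density on $\R^{2d}$.
\item[(H2)] $g:\R^{2d}\times[0,\infty)\to[0,\infty)$ is continuous and nondecreasing in $m$. The map $m\mapsto mg(z,m)$ is Lipschitz on bounded intervals, uniformly in $z$, and $\omega:=\sup_{z,z',m}|g(z,m)-g(z',m)|<\infty$.
\end{itemize}
For instance, $g=\ell(z)+m^\alpha$ satisfies (H2) for every $\alpha>0$ and every bounded continuous $\ell\ge0$. Under (H1)--(H2), system \eqref{eq:HC} has a unique bounded mild solution (Proposition \ref{prop:system}), and we call $(u,m)=(\s^2\ln\phi,\phi\psi)$ the solution of \eqref{eq:MFG}. The setting differs from that of \cite{cam}, where $b$ is bounded and measurable, $f$ is bounded, and $u_T$ tends to $-\infty$ at infinity.

A real function $G$ on $(0,\infty)$ is \emph{operator monotone} if $A\le A'$ implies $G(A)\le G(A')$ for positive definite matrices of every size. Examples are $m^\alpha$ with $0<\alpha\le1$, $\ln(1+m)$ and $m/(1+m)$. The powers with $\alpha>1$ are not operator monotone. Our structural assumption is
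\begin{itemize}
\item[(H3)] $g(z,\cdot)$ is operator monotone for every $z$.
\end{itemize}
By Loewner's theorem (see Section \ref{sec:formula}), there are then $\Lambda>0$ and a Borel function $\theta:\R^{2d}\times[0,\Lambda]\to[0,1]$ such that
\begin{equation}\label{eq:loewner}
g(z,m)=g(z,1)+\int_0^\Lambda\Big(\frac{m}{1-\theta(z,r)+\theta(z,r)m}-1\Big)dr,\qquad m>0.
\end{equation}

We now describe the particle which appears in the formula. Let $B$ be a Brownian motion in $\R^d$. Let $N(ds,dr,dc)$ be an independent Poisson measure on $(0,\infty)\times[0,\Lambda]\times[0,1]$ with Lebesgue intensity, and let $\tilde N$ be the compensated measure. The particle has a state $Z_s=(X_s,V_s)$, a clock $\tau_s\in[0,T]$ and a direction of time $\eps_s=\pm1$. They evolve by
\begin{equation}\label{eq:particle}
d\tau=\eps\,ds,\qquad dX=\eps V\,ds,\qquad dV=-\eps\, b(X)\,ds+\s\,dB.
\end{equation}
The sign $\eps$ changes at each atom $(s,r,c)$ of $N$ with $c>\theta(Z_s,r)$, and each time the clock comes down to $0$. We stop at $S=\inf\{s>0:\tau_s=T\}$ and denote by $J$ the number of changes of sign. The expectation for the initial state $(t,z,\pm1)$ is written $\EE^\pm_{t,z}$. A trajectory carries the weight
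\begin{equation}\label{eq:weight}
W=\exp\Big(\frac1{\s^2}\Big[u_T(Z_S)+\int_0^S\eps_s f(Z_s,1)\,ds\Big]\Big)
\prod_{0<s<S,\ \tau_s=0}\frac1{m_0(Z_s)}\ \in(0,\infty],
\end{equation}
and we use the convention $\infty\cdot0=0$.

Consider the stochastic integrals
\[
\int_0^S\eta_s\cdot dB_s+\int_0^S\!\!\iint\zeta_s(r,c)\,\tilde N(ds,dr,dc)
\]
with predictable, square integrable integrands. We say that $(\eta_s,\zeta_s)$ is of the \emph{first kind} if $\eta_s=0$ and $\zeta_s$ does not depend on $c$. We say that it is of the \emph{second kind} if $\int_0^1\zeta_s(r,c)\,dc=0$ for a.e.\ $r$. Let $\mE^+$ be the space of the integrals whose integrand is of the first kind when $\eps_{s-}=1$ and of the second kind when $\eps_{s-}=-1$. Define $\mE^-$ by exchanging the two kinds. Finally, introduce the affine spaces
\begin{align*}
\mA^+_n&=\{\xi\in1+\mE^+:\ \xi=0\text{ on }\{J>n\}\},\qquad \mA^+=\textstyle\bigcup_n\mA^+_n,\\
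\mA^-&=\{\xi:\ \text{for each $n$, $\xi$ agrees on $\{J\le n\}$ with an element of }1+\mE^-\}.
\end{align*}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), and let $d\ge1$ and $T>0$ be arbitrary.
\begin{itemize}
\item[(i)] For every $z\in\R^{2d}$, the solution of \eqref{eq:MFG} satisfies
\begin{align}
e^{u(t,z)/\s^2}&=\inf_{\xi\in\mA^+}\EE^+_{t,z}\big[W\xi^2\big],&&0\le t<T,\label{eq:FK1}\\
\frac{e^{u(t,z)/\s^2}}{m(t,z)}&=\inf_{\xi\in\mA^+}\EE^-_{t,z}\big[W\xi^2\big],&&0<t\le T.\label{eq:FK2}
\end{align}
\item[(ii)] Each of these infima is the reciprocal of the corresponding dual value $\inf_{\xi\in\mA^-}\EE^\pm_{t,z}[W^{-1}\xi^2]$.
\item[(iii)] For the same values of $t$, the iterates \eqref{eq:scheme} are given by
\[
\phi^{(k+\half)}(t,z)=\min_{\xi\in\mA^+_{2k}}\EE^+_{t,z}\big[W\xi^2\big],\qquad
\frac1{\psi^{(k+1)}(t,z)}=\min_{\xi\in\mA^+_{2k+1}}\EE^-_{t,z}\big[W\xi^2\big].
\]
\end{itemize}
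\end{theorem}

No unknown of the game appears on the right of \eqref{eq:FK1}--\eqref{eq:FK2}. The particle and the spaces $\mA^\pm$ do not depend on $m_0$ or $u_T$, which enter only through the weight. The fixed point of the game is thus replaced by an orthogonal projection. Every element of $\mA^+$ gives an upper bound for $u(t,z)$, and every element of $\mA^-$ gives a lower bound. By (iii), the scheme of \cite{cam,G} is a Galerkin method for the projection.

If $f$ does not depend on $m$, we may take $\theta\equiv1$. A particle started forward then never turns, and \eqref{eq:FK1} reduces to the classical Feynman--Kac formula. For the reference coupling $f=-\lambda m$ we may take $\theta\equiv0$ and $\Lambda=\lambda/\s^2$. The marks $(r,c)$ can then be ignored, $N$ is a Poisson process of rate $\lambda/\s^2$, and
\begin{equation}\label{eq:cubic}
\begin{gathered}
u(t,z)=-\lambda(T-t)+\s^2\ln\,\inf_{\xi}\EE^+_{t,z}\bigg[\frac{e^{u_T(Z_S)/\s^2}}{\prod_{s>0,\,\tau_s=0}m_0(Z_s)}\,\xi^2\bigg],\\
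\xi=1+\int_0^S1_{\{\eps_{s-}=-1\}}\,\eta_s\cdot dB_s+\int_0^S1_{\{\eps_{s-}=1\}}\,\zeta_s\,d\tilde N_s\ \in\mA^+.
\end{gathered}
\end{equation}

The second result shows that (H3) cannot be removed by a different choice of particle or of affine space. We say that a real functional $U$ of the terminal payoff has a \emph{least squares representation} if there are a measure space $(\Omega,\mu)$, a measurable map $\mZ:\Omega\to\R^{2d}$ and an affine subspace $\mA$ of the real space $L^2(\mu)$ such that
\begin{equation}\label{eq:LS}
e^{U(u_T)/\s^2}=\inf_{\xi\in\mA}\int_\Omega e^{u_T(\mZ)/\s^2}\xi^2\,d\mu\qquad\text{for all bounded Borel }u_T.
\end{equation}
We say that $U$ has the \emph{Lee--Yang property} if it extends holomorphically, for the supremum norm, to the complex bounded Borel payoffs with $\osc(\im u_T)<\pi\s^2$, and satisfies there
\begin{equation}\label{eq:LY}
\inf\,\im u_T\le\im U(u_T)\le\sup\,\im u_T.
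\end{equation}
Here $\osc=\sup-\inf$. In particular, the partition function $e^{U/\s^2}$ has no zeros in this region.

\begin{theorem}\label{thm:char}
Fix $b$, $\s$, $T$, $m_0$ and $f$ satisfying (H1)--(H2). The following are equivalent.
\begin{itemize}
\item[(a)] The coupling satisfies (H3).
\item[(b)] For all $t<T$ and all $z$, the map $u_T\mapsto u(t,z)$ has a least squares representation.
\item[(c)] For all $t<T$ and all $z$, this map has the Lee--Yang property.
\end{itemize}
In particular, for $f=-m^\alpha$ with $\alpha>0$, they hold if and only if $\alpha\le1$.
\end{theorem}

The linear structure gives estimates in which $d$, $T$, $b$, $f$ and $m_0$ do not appear.

\begin{theorem}\label{thm:bounds}
Assume (H1)--(H3). Let $U(u_T)$ be either $u(t,z)$ with $t<T$, or $u(t,z)-\s^2\ln m(t,z)$ with $t>0$. Let $h$ be a real bounded Borel function.
\begin{itemize}
\item[(i)] For every $n\ge1$,
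\[
\Big|\frac{d^n}{ds^n}\Big|_{s=0}U(u_T+sh)\Big|\le n!\,\Big(\frac{2}{\pi\s^2}\Big)^{n-1}\|h\|_\infty^n.
\]
\item[(ii)] The first variation of $U$ at $u_T$ is a probability measure $\gamma$, and
\[
-\s^2\ln\int e^{-h/\s^2}d\gamma\le U(u_T+h)-U(u_T)\le\s^2\ln\int e^{h/\s^2}d\gamma.
\]
\item[(iii)] For $s\in[0,1]$, let $h_s=\s^2\ln(1-s+se^{h/\s^2})$ and $G(s)=e^{-[U(u_T+h_s)-U(u_T)]/\s^2}$. The first $2n-1$ derivatives of $G$ at $0$ determine a number $G_n$, given by \eqref{eq:pade}, such that
\[
0\le1-\frac{G_n}{G(1)}\le4\tanh^{2n}\Big(\frac{\osc h}{4\s^2}\Big).
\]
\end{itemize}
\end{theorem}

By (iii), the perturbation series around one equilibrium determines the equilibrium for every other bounded terminal payoff, however far away.

We comment on earlier work. Quadratic MFG are related to the nonlinear Schr\"odinger equation \cite{ugs}, and the one-dimensional nondegenerate system with linear coupling admits a Lax pair \cite{bgu}. That structure is specific to one space dimension. Recent uses of the Hopf--Cole transform for local couplings, such as \cite{ns}, are iterative. The variational formulation of \cite{ll} is convex but not quadratic, and its optimal value is a global quantity rather than $u(t,z)$. Branching diffusions represent solutions of semilinear equations \cite{hottw}, and they have been applied to nonlinear Schr\"odinger bridges in \cite{ghl}. Our particle does not branch, and no smallness of $T$ or $f$ is needed. We know of no earlier version of Theorems \ref{thm:main} and \ref{thm:char}, even for the nondegenerate system, to which they also apply (Remark \ref{rem:standard}).

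Several ingredients are classical. A single equation of Riccati type gives the value of a linear--quadratic, hedging or liquidation problem \cite{bis,schw,schied}. Kubo and Ando \cite{ka} identified operator monotone functions with combinations of series and parallel connections. The random clock is that of Kac \cite{kac}. The unfolding of a nonlinear recursion into a linear problem on paths has a precedent in the theory of matchings \cite{hl,god}. The passage from \eqref{eq:LS} to analyticity and to Pad\'e bounds is the method used for effective conductivities \cite{gp,mil}. What is new is the factorization in Proposition \ref{prop:factor}, which joins the two equations and their boundary conditions in one quadratic problem, together with the necessity of (H3).

\section{Well posedness and convergence of the monotone scheme}
In this section we assume (H1)--(H2) and adapt the argument of \cite{cam,G} to bounded data. For later use, $m_0\ge0$ is only required to be bounded, unless we say that it is a probability density.

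Let $Z^\pm$ be the diffusion with generator $\mL^\pm$, and let $P_s^\pm$ be its semigroup. We use three standard facts.
\begin{itemize}
\item[(P1)] For $s>0$ and every starting point, the law of $Z^\pm_s$ is equivalent to the Lebesgue measure.
\item[(P2)] For bounded Borel $\varphi$, the function $P_s^\pm\varphi(z)$ is continuous on $\{s>0\}$.
\item[(P3)] If $Z^+$ is started from the Lebesgue measure, its time reversal on $[0,t]$ is $Z^-$ started from the Lebesgue measure.
\end{itemize}
For $b=0$ the transition laws are nondegenerate Gaussians. Properties (P1) and (P2) follow from this case by Girsanov's theorem, which applies since $b$ has linear growth. For (P3), fix the noise. The flow preserves volume because the drift is divergence free, and its inverse is the flow with opposite drift and reversed noise.

A \emph{bounded mild solution} of \eqref{eq:HC} is a couple of bounded Borel functions, with $\inf\phi>0$ and $\psi\ge0$, which satisfy at every point
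\begin{align}
\phi(t)&=P^+_{T-t}\phi_T-\int_t^TP^+_{s-t}\big[g(\cdot,\phi\psi)\phi\big](s)\,ds,\label{eq:mild_phi}\\
\psi(t)&=P^-_t\Big[\frac{m_0}{\phi(0)}\Big]-\int_0^tP^-_{t-s}\big[g(\cdot,\phi\psi)\psi\big](s)\,ds.\label{eq:mild_psi}
\end{align}
The potential $\kappa(t,z)=g(z,(\phi\psi)(t,z))$ is bounded. Hence each equation is equivalent to its Feynman--Kac form,
\begin{equation}\label{eq:linearFK}
\begin{aligned}
\phi(t,z)&=\EE_z\Big[\phi_T(Z^+_{T-t})\,e^{-\int_0^{T-t}\kappa(t+s,Z_s^+)ds}\Big],\\
\psi(t,z)&=\EE_z\Big[\frac{m_0}{\phi(0)}(Z^-_t)\,e^{-\int_0^{t}\kappa(t-s,Z_s^-)ds}\Big].
\end{aligned}
\end{equation}
By (P2), a solution of \eqref{eq:mild_phi} is continuous for $t<T$, and a solution of \eqref{eq:mild_psi} is continuous for $t>0$. By (P1), the latter is positive for $t>0$ unless $m_0=0$ a.e.

\begin{proposition}\label{prop:maps}
The following hold.
\begin{itemize}
\item[(i)] For bounded Borel $\psi\ge0$, equation \eqref{eq:mild_phi} has a unique bounded nonnegative solution $\Phi(\psi)$, and $\inf\Phi(\psi)>0$. For bounded Borel $\phi$ with $\inf\phi>0$, equation \eqref{eq:mild_psi} has a unique bounded nonnegative solution $\Psi(\phi)$, and $\inf\Psi(\phi)>0$ if $\inf m_0>0$.
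\item[(ii)] The maps $\Phi$ and $\Psi$ reverse the order. Moreover, $\Phi$ is nondecreasing in $\phi_T$ and $\Psi$ is nondecreasing in $m_0$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $R\ge\sup\phi_T$. By (H2), there is $C$ such that $y\mapsto(C-g(z,y\psi(t,z)))\,y$ is nondecreasing and $C$-Lipschitz on $[0,R]$, for all $(t,z)$. Equation \eqref{eq:mild_phi} is equivalent to $\phi=\mT\phi$, where
\[
\mT\phi(t)=e^{-C(T-t)}P^+_{T-t}\phi_T+\int_t^Te^{-C(s-t)}P^+_{s-t}\big[(C-g(\cdot,\phi\psi))\phi\big](s)\,ds.
\]
The map $\mT$ sends $\{0\le\phi\le R\}$ into itself, and it contracts the supremum norm by the factor $1-e^{-CT}$. Every nonnegative solution lies in this set, since $g\ge0$. This proves existence and uniqueness. The lower bound follows from \eqref{eq:linearFK}.

The map $\mT$ is nondecreasing in $\phi$ and $\phi_T$, and nonincreasing in $\psi$. This gives (ii) for $\Phi$. The proof for $\Psi$ is the same.
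\end{proof}

Consider a monotone sequence of arguments and data, uniformly bounded and with $\phi$ bounded away from zero. Dominated convergence and uniqueness show that $\Phi$ and $\Psi$ are continuous along it for pointwise convergence.

\begin{proposition}\label{prop:system}
The following hold.
\begin{itemize}
\item[(i)] The iterates \eqref{eq:scheme} satisfy $\phi^{(k+\half)}\downarrow\phi$ and $\psi^{(k)}\uparrow\psi$ pointwise, where $(\phi,\psi)$ is a bounded mild solution.
\item[(ii)] If $m_0$ is a probability density, there is no other bounded mild solution.
\item[(iii)] In this case, the solutions given by (i) for the data $m_0+\delta$ converge pointwise to $(\phi,\psi)$ as $\delta\downarrow0$. The same is true for a uniformly bounded sequence of terminal payoffs which converges monotonically to $u_T$.
\end{itemize}
\end{proposition}
\begin{proof}
The iterates are monotone by Proposition \ref{prop:maps} and induction. To bound them, let $\bar g(m)=\sup_zg(z,m)$ and $M>\sup m_0$, and set
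\[
\bar m(t)=Me^{\omega t},\qquad
\underline\phi(t)=(\inf\phi_T)\,e^{-\int_t^T\bar g(\bar m(s))ds},\qquad
\bar\psi=\bar m/\underline\phi.
\]
For every $z$ we have
\[
\underline\phi'\ge g(z,\bar m)\underline\phi,\qquad
\bar\psi'=(\omega-\bar g(\bar m))\bar\psi\ge-g(z,\bar m)\bar\psi.
\]
Hence $\mT\underline\phi\ge\underline\phi$ when $\psi=\bar\psi$, and therefore $\Phi(\bar\psi)\ge\underline\phi$. In the same way, $\Psi(\underline\phi)\le\bar\psi$. By induction, $\underline\phi\le\phi^{(k+\half)}\le\sup\phi_T$ and $0\le\psi^{(k)}\le\bar\psi$. Dominated convergence gives (i).

For (ii) we use the Lasry--Lions argument on path space. Let $\mathcal R$ be the law of $Z^+$ on $[0,T]$ started from the Lebesgue measure. Given two solutions, with potentials $\kappa_1$ and $\kappa_2$, define
\[
dQ_i=\frac{m_0(Z_0)}{\phi_i(0,Z_0)}\,e^{-\int_0^T\kappa_i(s,Z_s)ds}\,\phi_T(Z_T)\,d\mathcal R.
\]
By \eqref{eq:linearFK} and (P3), $Q_i$ is a probability measure whose time marginals have densities $m_i=\phi_i\psi_i$. The function $\ln(dQ_1/dQ_2)$ is bounded, and the two initial marginals agree. Therefore
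\[
\int\ln\frac{dQ_1}{dQ_2}\,d(Q_1-Q_2)
=-\int_0^T\!\!\int\big(g(z,m_1)-g(z,m_2)\big)(m_1-m_2)\,dz\,dt\le0.
\]
The left side is the sum of two relative entropies, so $Q_1=Q_2$. Thus $\kappa_1=\kappa_2$ a.e. By (P1) and \eqref{eq:linearFK}, the two solutions agree everywhere.

Finally, the iterates depend monotonically on $m_0$ and on $u_T$, and so do their limits. In both cases of (iii), the approximating solutions are therefore monotone. They obey the bounds above uniformly. Their limit is a bounded mild solution, and we conclude by (ii).
\end{proof}

\section{The Feynman--Kac formula}\label{sec:formula}
We use Loewner's theorem in two forms (see \cite[Chapter V]{bha} and \cite{ka}).
\begin{itemize}
\item[(L1)] A real function on $(0,\infty)$ is operator monotone if and only if it extends holomorphically to $\C\setminus(-\infty,0]$, with nonnegative imaginary part in the upper half-plane.
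\item[(L2)] A nonnegative operator monotone function on $(0,\infty)$ is equal to $\int_{[0,1]}\frac{m}{1-\theta+\theta m}\,\nu(d\theta)$ for a unique finite measure $\nu\ge0$.
\end{itemize}
Assume (H1)--(H3), and let $\nu_z$ be the measure associated with $g(z,\cdot)$. Its mass is $g(z,1)$. By uniqueness and compactness, it depends on $z$ in a weakly continuous way. Take $\Lambda>\sup_zg(z,1)$ and add to $\nu_z$ an atom at $1$, so that the total mass is $\Lambda$. The quantile function $\theta(z,\cdot)$ of this measure is jointly Borel and satisfies \eqref{eq:loewner}. In what follows, $(\Lambda,\theta)$ is any pair for which \eqref{eq:loewner} holds.

Fix an initial state $(t,z,e_0)$, with $t<T$ if $e_0=1$ and $t>0$ if $e_0=-1$, and write $\EE$ for the expectation. Let $(\mF_s)$ be the completed filtration of $B$ and $N$. The particle is constructed by solving \eqref{eq:particle} from one change of sign to the next. Let $\rho_0=0$, and let $\rho_j$ be the time of the $j$-th change of sign, with $\rho_j=S$ if $J<j$. We call $[\rho_j,\rho_{j+1}]$ the $j$-th \emph{leg}. Its direction is $e_j=(-1)^je_0$. Each leg lasts at most $T$, and each forward leg is the last one with conditional probability at least $e^{-\Lambda T}$. Hence $J$ and $S$ are a.s.\ finite.

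The pairs of the first and of the second kind form two closed orthogonal subspaces of $\R^d\times L^2([0,\Lambda]\times[0,1])$. By the It\^o isometry, $\mE^+$ and $\mE^-$ are closed in $L^2(\PP)$, and
\begin{equation}\label{eq:orth}
\EE[\xi\xi']=1\qquad\text{for all }\xi\in1+\mE^+,\ \xi'\in1+\mE^-.
\end{equation}
The next proposition writes the weight as a quotient of two such random variables. Define the running weight
\[
W_s=\exp\Big(-\int_0^s\eps_{s'}\,g(Z_{s'},1)\,ds'\Big)\prod_{0<s'\le s,\ \tau_{s'}=0}\frac1{m_0(Z_{s'})},
\]
so that $W=W_S\,\phi_T(Z_S)$.

\begin{proposition}\label{prop:factor}
Replace $m_0$ by a bounded Borel function with $\inf m_0>0$. Let $h_0,\dots,h_{n+1}$ be bounded Borel functions on $[0,T]\times\R^{2d}$ with positive infimum. Suppose that, for $j\le n$,
\[
h_j=\Phi(h_{j+1})\ \text{ if }e_j=1,\qquad h_j=\Psi(h_{j+1})\ \text{ if }e_j=-1.
\]
For $s\le\rho:=\rho_{n+1}$ set $K_s=W_s\,h_j(\tau_s,Z_s)^{e_j}$, where $j$ is the number of changes of sign in $(0,s]$.
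\begin{itemize}
\item[(i)] There are positive martingales $Y^+$ and $Y^-$, stopped at $\rho$, such that
\begin{equation}\label{eq:factor}
Y^\pm_\rho\in1+\mE^\pm,\qquad K_s=K_0\,\frac{Y_s^-}{Y_s^+}\quad\text{for }s\le\rho.
\end{equation}
\item[(ii)] We have $\min_{\xi\in1+\mE^+}\EE[K_\rho\xi^2]=K_0$, and the minimum is attained at $Y_\rho^+$. Moreover, $\EE[(Y_\rho^-)^2/K_\rho]=1/K_0$.
\end{itemize}
\end{proposition}
\begin{proof}
For $s\in(\rho_j,\rho_{j+1}]$ and $j\le n$, put $m_s=(h_jh_{j+1})(\tau_s,Z_s)$. This process is predictable, and it lies between two positive constants.

\emph{The continuous part.} On the $j$-th leg, $Z$ coincides with a copy of $Z^{e_j}$ started at $Z_{\rho_j}$ and driven by $B_{\rho_j+\cdot}-B_{\rho_j}$. Continue this copy, ignoring $N$, until its clock reaches the end of $[0,T]$. By \eqref{eq:linearFK} and the Markov property, the process
\begin{equation}\label{eq:contmart}
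h_j(\tau_s,Z_s)\exp\Big(-\int_{\rho_j}^sg(Z_{s'},m_{s'})\,ds'\Big),
\end{equation}
computed along the copy, is a martingale in the filtration generated by $\mF_{\rho_j}$ and the shifted Brownian motion. It is bounded above and away from zero. It is continuous before the final time because $h_j$ is continuous there, and at the final time by martingale convergence. The martingale representation theorem, applied on each leg, gives a predictable process $a$ with the following property: on every leg, \eqref{eq:contmart} evolves as the stochastic exponential of $\int a\cdot dB$.

\emph{The jumps.} Writing $\theta=\theta(Z_s,r)$, set
\[
p=\frac1{1-\theta+\theta m_s},\qquad q=m_s\,p,
\]
and define
\begin{align*}
dM^{1}_s&=\iint(q-1)\,\tilde N(ds,dr,dc),\\
dM^{2}_s&=a_s\cdot dB_s+\iint\big(q1_{\{c\le\theta\}}+p1_{\{c>\theta\}}-1\big)\,\tilde N(ds,dr,dc).
\end{align*}
The integrand of $M^1$ is of the first kind. That of $M^2$ is of the second kind, since $\theta q+(1-\theta)p=1$. Both $p$ and $q$ lie between two positive constants. Let $Y^\pm_0=1$ and, up to time $\rho$,
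\[
\begin{array}{lll}
dY_s^+=Y^+_{s-}\,dM_s^1,\quad&dY_s^-=Y^-_{s-}\,dM_s^2\quad&\text{when }\eps_{s-}=1,\\[3pt]
dY_s^+=Y^+_{s-}\,dM_s^2,&dY_s^-=Y^-_{s-}\,dM_s^1&\text{when }\eps_{s-}=-1.
\end{array}
\]
These are positive, locally square integrable local martingales.

\emph{The factorization.} On the $j$-th leg, $(Y^-/Y^+)^{e_j}$ is the process driven by $M^2$ divided by the process driven by $M^1$. We check that it evolves in the same way as $K^{e_j}$.

Between atoms of $N$, the denominator evolves through its compensator. By \eqref{eq:loewner}, its logarithmic derivative is
\[
-\int_0^\Lambda(q-1)\,dr=g(Z_s,1)-g(Z_s,m_s).
\]
The compensator in $M^2$ vanishes, so the numerator evolves as \eqref{eq:contmart}. The quotient therefore evolves as $h_j(\tau_s,Z_s)\exp(-\int^s g(Z_{s'},1)ds')$. So does $K^{e_j}$.

At an atom with $c\le\theta$, numerator and denominator are both multiplied by $q$, and $K$ does not jump.

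At an atom with $c>\theta$, the quotient is multiplied by $p/q=1/m_s$. The direction changes, and in $K^{e_j}$ the factor $h_j$ is replaced by $1/h_{j+1}=h_j/m_s$. The two jumps agree.

When the clock reaches $0$, there is a.s.\ no atom of $N$, so $Y^\pm$ do not jump. The running weight is divided by $m_0$, and the factor $1/h_j(0,\cdot)=h_{j+1}(0,\cdot)/m_0$ is replaced by $h_{j+1}(0,\cdot)$. So $K$ does not jump either. This proves the identity in \eqref{eq:factor}.

\emph{Integrability.} At each time the integrands of $Y^+$ and $Y^-$ are of different kinds, so $\langle Y^+,Y^-\rangle=0$. Thus $Y^+Y^-$ is a positive local martingale, and its expectation at any stopping time is at most $1$. The interval $[0,\rho]$ has length at most $(n+1)T$ and contains at most $n+1$ changes of sign. Hence $K$ lies there between two positive constants, and
\[
(Y^+)^2+(Y^-)^2\le C\,Y^+Y^-.
\]
By localization, $Y^\pm$ are martingales bounded in $L^2$. This proves (i).

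By \eqref{eq:orth} and \eqref{eq:factor}, we have $\EE[K_\rho(Y_\rho^+)^2]=K_0$ and $\EE[(Y_\rho^-)^2/K_\rho]=1/K_0$. For any $\xi\in1+\mE^+$, the Cauchy--Schwarz inequality gives
\[
1=\big(\EE[\xi Y_\rho^-]\big)^2\le\EE[K_\rho\xi^2]/K_0.
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We start with (iii). If $e_0=1$, let $n=2k$ and $\chi_n=\phi^{(k+\half)}(t,z)$. If $e_0=-1$, let $n=2k+1$ and $\chi_n=1/\psi^{(k+1)}(t,z)$. In both cases $e_n=1$ and $\chi_n<\infty$.

For $\delta\in(0,1]$, apply Proposition \ref{prop:factor} with the datum $m_0+\delta$ and with $h_{n+1}\equiv\delta$. The functions $h_n,\dots,h_0$ are then defined recursively. Call $K^\delta$ the resulting process. As $\delta\downarrow0$, the functions $h_n,h_{n-1},\dots$ converge monotonically to $\phi^{(\half)},\psi^{(1)},\dots$, so $K^\delta_0\uparrow\chi_n$.

On $\{J\le n\}$, the variable $K_\rho^\delta$ is the weight \eqref{eq:weight} for the datum $m_0+\delta$. On $\{J>n\}$, it is the running weight at time $\rho$ divided by $\delta$. Hence
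\[
K_\rho^\delta\uparrow W^{(n)}:=\begin{cases}W&\text{on }\{J\le n\},\\ \infty&\text{on }\{J>n\}.\end{cases}
\]
For $\xi\in\mA_n^+$ we obtain $\EE[W\xi^2]\ge\EE[K_\rho^\delta\xi^2]\ge K_0^\delta$, and therefore $\EE[W\xi^2]\ge\chi_n$.

Conversely, let $\xi_\delta$ be the minimizer for the weight $K_\rho^\delta$. Since $K_\rho^\delta\ge K_\rho^1$, which has a positive lower bound, the $\xi_\delta$ are bounded in $L^2(\PP)$. Along a sequence $\delta\downarrow0$ they converge weakly to some $\xi\in1+\mE^+$. For fixed $\delta'$, weak lower semicontinuity gives
\[
\EE[K^{\delta'}_\rho\xi^2]\le\liminf_{\delta\downarrow0}\EE[K_\rho^{\delta'}\xi_\delta^2]
\le\liminf_{\delta\downarrow0}\EE[K_\rho^{\delta}\xi_\delta^2]=\chi_n.
\]
Letting $\delta'\downarrow0$, we get $\EE[W^{(n)}\xi^2]\le\chi_n$. Thus $\xi\in\mA_n^+$ and $\EE[W\xi^2]\le\chi_n$. This proves (iii).

Let $\chi=\phi(t,z)$ if $e_0=1$, and $\chi=1/\psi(t,z)$ if $e_0=-1$. By Proposition \ref{prop:system}, $\chi_n\downarrow\chi$. Since $\mA^+$ is the increasing union of the spaces $\mA_n^+$, (i) follows.

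We turn to (ii). By \eqref{eq:orth}, $\EE[\xi\xi']=1$ for all $\xi\in\mA^+$ and $\xi'\in\mA^-$. If $\EE[W\xi^2]$ is finite, then $\xi=0$ on $\{W=\infty\}$. The Cauchy--Schwarz inequality and (i) therefore give $\EE[W^{-1}\xi'^2]\ge1/\chi$.

For the opposite inequality, let $(\phi^\delta,\psi^\delta)$ be the solution given by Proposition \ref{prop:system}(i) for the datum $m_0+\delta$. Let $\chi^\delta$ and $W^\delta\le W$ be the corresponding value and weight. Apply Proposition \ref{prop:factor} with $h_j=\phi^\delta$ when $e_j=1$, and $h_j=\psi^\delta$ when $e_j=-1$. The martingales $Y^-$ constructed for different $n$ extend one another. They define a random variable $\xi'=Y_S^-\in\mA^-$, and for every $n$
\[
\EE\big[W^{-1}\xi'^2\,1_{\{J\le n\}}\big]\le\EE\big[(W^\delta)^{-1}\xi'^2\,1_{\{J\le n\}}\big]\le1/\chi^\delta.
\]
We let $n\to\infty$ and then $\delta\downarrow0$. Since $\chi^\delta\to\chi$ by Proposition \ref{prop:system}(iii), the proof is complete.
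\end{proof}

When $\theta\equiv0$, we have $p=1$ and $q=m_s$. The martingale $M^2$ is then continuous, and the integrand of $M^1$ does not depend on the marks. So the minimizers above, and their weak limits, have the form displayed in \eqref{eq:cubic}. Since $\int_0^S\eps_s\,ds=T-t$, that formula follows.

\section{The Lee--Yang property and the necessity of operator monotonicity}
We first draw the consequences of a least squares representation, by the method of \cite{gp,mil}. Inner products are antilinear in the first argument.

\begin{proposition}\label{prop:LS}
Let $U$ have a least squares representation. Then
\begin{itemize}
\item[(i)] $U$ has the Lee--Yang property;
\item[(ii)] $U$ satisfies the three conclusions of Theorem \ref{thm:bounds}.
\end{itemize}
\end{proposition}
\begin{proof}
Fix a real $u_T$, and let $d\mu'=e^{[u_T(\mZ)-U(u_T)]/\s^2}d\mu$. The closure of $\mA$ in $L^2(\mu')$ has the form $\xi_0+\mE$, where $\mE$ is a closed subspace, $\xi_0\perp\mE$ and $\|\xi_0\|=1$. Let $\mK$ be the complexification of $\R\xi_0\oplus\mE$, and let $\Pi$ be the orthogonal projection onto $\mK$. For a bounded Borel function $w$, define the operator $A(w)\xi=\Pi[w(\mZ)\xi]$ on $\mK$. It depends linearly on $w$, and $A(1)=I$. For real $h$ and $w=e^{h/\s^2}$, formula \eqref{eq:LS} becomes
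\begin{equation}\label{eq:resolvent}
e^{[U(u_T+h)-U(u_T)]/\s^2}
=\min_{\xi\in\mK,\ \langle\xi_0,\xi\rangle=1}\langle\xi,A(w)\xi\rangle
=\frac1{\langle\xi_0,A(w)^{-1}\xi_0\rangle}.
\end{equation}

Now let $h$ be complex, and let $\beta_1$ and $\beta_2$ be the infimum and the supremum of $\im h/\s^2$. Assume $\beta_2-\beta_1<\pi$. The real part of $e^{-i(\beta_1+\beta_2)/2}w$ then has a positive lower bound. By the Lax--Milgram lemma, $A(w)$ is invertible, and its inverse is holomorphic in $h$. With $\xi=A(w)^{-1}\xi_0$ we have
\[
\langle\xi_0,\xi\rangle=\langle A(w)\xi,\xi\rangle=\int\overline{w(\mZ)}\,|\xi|^2\,d\mu'.
\]
This number is nonzero and has an argument in $[-\beta_2,-\beta_1]$. That argument depends continuously on $h$. With this determination of the logarithm, $U(u_T)-\s^2\ln\langle\xi_0,\xi\rangle$ is a holomorphic extension of $U(u_T+h)$ which satisfies \eqref{eq:LY}. This proves (i).

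For the bound on the derivatives, let $h$ be real with $\|h\|_\infty\le1$. The function $s\mapsto U(u_T+sh)$ is holomorphic for $|s|<\pi\s^2/2$, and its Taylor coefficients $c_n$ are real. By \eqref{eq:LY}, $|\im U(u_T+sh)|\le|\im s|$. For $n\ge1$ and $R<\pi\s^2/2$ we get
\[
|c_n|R^n=\frac1\pi\Big|\int_0^{2\pi}\im U(u_T+Re^{i\beta}h)\,\sin n\beta\,d\beta\Big|
\le\frac R\pi\int_0^{2\pi}|\sin\beta\,\sin n\beta|\,d\beta\le R.
\]
This is the first conclusion.

Let $\gamma$ be the image of the probability measure $\xi_0^2\,\mu'$ under $\mZ$. The choice $\xi=\xi_0$ in \eqref{eq:resolvent} gives the upper bound in the second conclusion. The lower bound follows from
\[
|\langle\xi_0,\xi\rangle|^2\le\langle\xi,A(w)\xi\rangle\int w^{-1}d\gamma.
\]
The two bounds agree to first order in $h$, so $\gamma$ is the first variation of $U$.

For the third conclusion, let $\varpi$ be the spectral measure of the self-adjoint operator $A(w)$ at $\xi_0$. It is a probability measure on $[\inf w,\sup w]$. By \eqref{eq:resolvent},
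\[
G(s)=\int\frac{\varpi(dy)}{1-s+sy},\qquad G^{(j)}(0)=j!\int(1-y)^j\,\varpi(dy).
\]
The first $2n-1$ derivatives thus determine the moments of $\varpi$ up to order $2n-1$. They therefore determine
\begin{equation}\label{eq:pade}
G_n=\max_{\deg P<n}\int\big(2P(y)-yP(y)^2\big)\,\varpi(dy),
\end{equation}
where $P$ ranges over real polynomials. Completing the square, we find
\[
G(1)-G_n=\min_{\deg P<n}\int\frac{(1-yP(y))^2}{y}\,\varpi(dy).
\]
If $h$ is constant, this is zero. Otherwise, take for $1-yP(y)$ the Chebyshev polynomial of degree $n$ of the interval $[\inf w,\sup w]$, normalized to equal $1$ at $0$. On that interval its modulus is at most
\[
2\bigg(\frac{\sqrt{\sup w}-\sqrt{\inf w}}{\sqrt{\sup w}+\sqrt{\inf w}}\bigg)^n
=2\tanh^n\Big(\frac{\osc h}{4\s^2}\Big),
\]
and the estimate follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
Let $W^0$ be the weight \eqref{eq:weight} for $u_T=0$. Take $\Omega=\{W^0<\infty\}$, $\mu=W^0\,\PP$ and $\mZ=Z_S$. Let $\mA$ be the set of the $\xi\in\mA^+$ with $\EE[W^0\xi^2]<\infty$. Then \eqref{eq:FK1} and \eqref{eq:FK2} are least squares representations of the two functionals, and Proposition \ref{prop:LS} applies.
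\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
We have just seen that (a) implies (b). By Proposition \ref{prop:LS}, (b) implies (c).

Assume (c), and fix $z_0\in\R^{2d}$. For $r>0$ and $y>0$, let $(\phi^{r,y},\psi^{r,y})$ be the solution with terminal datum
\[
\phi_T=1\ \text{ in the ball }B(z_0,r),\qquad\phi_T=y\ \text{ outside}.
\]
The corresponding payoff is $\s^2\ln y$ times the indicator function of the complement of the ball. For $y\in\C\setminus(-\infty,0]$, its imaginary part has oscillation less than $\pi\s^2$. That imaginary part is nonnegative when $\im y>0$. By (c) and (L1), the function $y\mapsto\ln\phi^{r,y}(t,z_0)$ is operator monotone for every $t<T$.

We first let $t\to T$, with $r$ and $y>0$ fixed. By \eqref{eq:mild_phi}, $\phi^{r,y}$ is continuous at $(T,z_0)$, with value $1$. The function $\psi^{r,y}$ is continuous there as well. Moreover $\EE_{z_0}|Z^+_\delta-z_0|^4=O(\delta^2)$, so that $P_\delta^+\phi_T(z_0)=1+O(\delta^2)$. Using \eqref{eq:mild_phi} again, we obtain
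\[
\lim_{\delta\downarrow0}\frac1\delta\ln\phi^{r,y}(T-\delta,z_0)=-g\big(z_0,\psi^{r,y}(T,z_0)\big).
\]
Pointwise limits of operator monotone functions are operator monotone. Hence the right side is an operator monotone function of $y$.

Next we let $r\downarrow0$. The terminal datum converges monotonically to the function equal to $1$ at $z_0$ and to $y$ elsewhere. Let $(\phi^0,\psi^0)$ be the solution for $\phi_T\equiv1$. Then $(y\phi^0,\psi^0/y)$ is the solution for $\phi_T\equiv y$. By (P1), changing $\phi_T$ at $z_0$ changes only the value $\phi(T,z_0)$. Proposition \ref{prop:system}(iii) now gives
\[
\psi^{r,y}(T,z_0)\to c_0/y,\qquad c_0=\psi^0(T,z_0)>0.
\]
Therefore $y\mapsto-g(z_0,c_0/y)$ is operator monotone. Inversion reverses the order of positive definite matrices, so $g(z_0,\cdot)$ is operator monotone. Since $z_0$ is arbitrary, (a) holds.
\end{proof}

\begin{remark}
The constant $\pi\s^2$ in the Lee--Yang property cannot be increased, even for $f=0$. Choose a set $E$ with $P^+_{T-t}1_E(z)=\half$, and take $u_T=i\pi\s^21_E$. Then $\phi(t,z)=0$, so $u(t,z)$ is singular at this payoff.
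\end{remark}

\begin{remark}\label{rem:standard}
We have used the Langevin dynamics only through (P1)--(P3), and through the fact that $Z^\pm$ solve equations with Lipschitz drift and additive noise. These properties also hold for $dZ^\pm=\s\,dB$ on $\R^d$ or on the torus. Under (H1)--(H2), and (H3) where stated, the three theorems therefore hold with the same proofs for the nondegenerate system
\[
\pd_tu+\frac{\s^2}2\Delta u+\half|Du|^2=-f(x,m),\qquad
\pd_tm-\frac{\s^2}2\Delta m+\diver(mDu)=0.
\]
In this case the particle is a Brownian motion which carries the clock $\tau$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ammt} Y. Achdou, P. Mannucci, C. Marchi, N. Tchou, Deterministic mean field games with control on the acceleration. NoDEA Nonlinear Differential Equations Appl. 27 (2020).
\bibitem{bha} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{bis} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients. SIAM J. Control Optim. 14 (1976), 419--444.
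\bibitem{bgu} T. Bonnemain, T. Gobron, D. Ullmo, Lax connection and conserved quantities of quadratic mean field games. arXiv:2008.07766.
\bibitem{cam} F. Camilli, A quadratic Mean Field Games model for the Langevin equation. arXiv preprint, July 2020.
\bibitem{god} C. D. Godsil, Matchings and walks in graphs. J. Graph Theory 5 (1981), 285--297.
\bibitem{gp} K. Golden, G. Papanicolaou, Bounds for effective parameters of heterogeneous media by analytic continuation. Comm. Math. Phys. 90 (1983), 473--491.
\bibitem{ghl} M. Grau, P. Henry-Labord\`ere, Generative modeling via nonlinear Schr\"odinger bridges and branching diffusions. arXiv:2610.29476.
\bibitem{G} O. Gu\'eant, Mean field games equations with quadratic Hamiltonian: a specific approach. Math. Models Methods Appl. Sci. 22 (2012); arXiv:1106.3269.
\bibitem{gll} O. Gu\'eant, J.-M. Lasry, P.-L. Lions, Mean field games and applications. In: \emph{Paris-Princeton Lectures on Mathematical Finance 2010}, Springer, 2011, 205--266.
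\bibitem{hl} O. J. Heilmann, E. H. Lieb, Theory of monomer-dimer systems. Comm. Math. Phys. 25 (1972), 190--232.
\bibitem{hottw} P. Henry-Labord\`ere, N. Oudjane, X. Tan, N. Touzi, X. Warin, Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. arXiv:1603.01727.
\bibitem{hcm} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. Commun. Inf. Syst. 6 (2006), 221--251.
\bibitem{kac} M. Kac, A stochastic model related to the telegrapher's equation. Rocky Mountain J. Math. 4 (1974), 497--509.
\bibitem{ka} F. Kubo, T. Ando, Means of positive linear operators. Math. Ann. 246 (1980), 205--224.
\bibitem{ll} J.-M. Lasry, P.-L. Lions, Mean field games. Jpn. J. Math. 2 (2007), 229--260.
\bibitem{mil} G. W. Milton, \emph{The Theory of Composites}. Cambridge University Press, 2002.
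\bibitem{mim} N. Mimikos-Stamatopoulos, Weak and renormalized solutions to a hypoelliptic Mean Field Games system. arXiv:2105.05777.
\bibitem{ns} H. Nakamura, N. Saito, On the generalized conditional gradient method for mean field games with local coupling terms. arXiv:2601.18224.
\bibitem{schied} A. Schied, A control problem with fuel constraint and Dawson--Watanabe superprocesses. Ann. Appl. Probab. 23 (2013), 2472--2499.
\bibitem{schw} M. Schweizer, Approximation pricing and the variance-optimal martingale measure. Ann. Probab. 24 (1996), 206--236.
\bibitem{ugs} D. Ullmo, I. Swiecicki, T. Gobron, Quadratic mean field games. Phys. Rep. 799 (2019), 1--35.
\end{thebibliography}

\end{document}
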